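\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{\mathcal{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dmon}{\overline{\mathtt{d}}_\rho}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\KL}{\mathrm{KL}}

\title{The Minimax Rates of Interactive Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case cost of interactive estimation as a function of the dissimilarity dimension $d$. Brukhim, Dud\'ik, Pacchiano and Schapire proved a regret bound of order $d^{5/4}\sqrt{T\ln(TN/\delta)}$, where $N$ is a covering number, and asked whether the dependence on $d$ can be made linear. We give an algorithm with regret $O(d^{5/4}\sqrt{T\ln(ed/\delta)})$, even when $N$ is infinite. We then show that no algorithm can improve the exponent $5/4$, in structured bandits or in statistical-query learning. For $\delta\le 1/d$, our upper and lower bounds on both regret and PAC sample complexity agree up to universal constants, at every noise level down to zero.
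\end{abstract}

\section{Introduction}

We study \emph{interactive estimation}, a model of Brukhim, Dud\'ik, Pacchiano and Schapire~\cite{BDPS} that contains structured bandits and correlational statistical queries (SQ). A learner searches for a hidden target, and each query returns a noisy measurement of how similar the queried alternative is to that target.

The main results of \cite[Theorems 6 and 7]{BDPS} are stated in terms of a combinatorial parameter $d$, the \emph{dissimilarity dimension}. For the least squares algorithm, they bound the regret and the PAC sample complexity at confidence $1-\delta$ by
\begin{equation}\label{eq:old}
O\Bigl(d^{5/4}\sqrt{T\ln(2TN/\delta)}\Bigr)
\qquad\text{and}\qquad
O\biggl(\frac{d^{5/2}\ln(2TN/\delta)+\ln^2(1/\delta)}{\epsilon^2}\biggr).
\end{equation}
Here $T$ is the number of least squares steps and $N$ is a covering number of the alternatives at radius $4/T$. These bounds raise two questions. The first is whether $N$ is needed, since it can be infinite even when $d=2$. The second, posed in \cite[Section 6]{BDPS}, is whether $d^{5/4}$ can be replaced by $d$.

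The answer to both questions is no. In more detail, we prove the following.
\begin{itemize}
\item \textbf{Bounds from the dimension alone.} At noise level $\sigma\in[0,1]$, a simple algorithm has regret and sample complexity
\[
O\Bigl(d^{3/2}+\sigma d^{5/4}\sqrt{T\ln(ed/\delta)}\Bigr)
\qquad\text{and}\qquad
O\biggl(d^{3/2}\ln\frac4\epsilon+\frac{\sigma^2d^{5/2}\ln(ed/\delta)}{\epsilon^2}\biggr).
\]
The case $\sigma=1$ removes $\ln N$, $\ln T$ and $\ln^2(1/\delta)$ from Eq.~\eqref{eq:old}. A change of algorithm is necessary, because least squares can have linear regret when $d=2$.
\item \textbf{Matching lower bounds.} For $\delta\le1/d$, both bounds are optimal up to universal constants, once the regret is capped at its trivial order $T$. The hard instances are finite bandit problems whose optimal value is known to the learner. For constant $\delta$, a factor $\sqrt{\ln d}$ in regret and $\ln d$ in sample complexity remains.
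\item \textbf{Optimal exponents in SQ learning.} The exponents $5/4$ and $5/2$ are also optimal for SQ learning, although the similarity there is symmetric and positive semidefinite.
\end{itemize}

\noindent\textbf{Related work.\;\;}
The closest work is~\cite{BDPS}, and we know of no later improvement of Eq.~\eqref{eq:old}. Our counting step (Lemma~\ref{lem:count}) is the pigeonhole part of their bound on bad queries. Learners that query consistent hypotheses were analyzed earlier in the SQ model by Sz\"or\'enyi~\cite{Sz}.

Several other ingredients are also borrowed. Amin, Kearns and Syed~\cite{AKS} use a query-learning algorithm as a subroutine for noisy structured bandits. Lattimore and Munos~\cite{LM} form a confidence set by intersecting per-action intervals and act optimistically within it. Confidence widths involving $\ln(T/n)$ are due to Audibert and Bubeck~\cite{AB}. Our lower bounds use the change-of-measure method of Auer et al.~\cite{ACFS}. What is new here is the rule that decides how accurately to measure each alternative, its analysis, and the hard instances.

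Other measures of the complexity of bandit problems include the eluder dimension~\cite{RVR}, the decision-estimation coefficient~\cite{FKQR} and the generalized maximin volume~\cite{HW}. Brukhim et al.~\cite{BPDS} show that no dimension of finite character characterizes bandit learnability class by class. Our optimality statements concern the worst case over problems of a given dimension.

\section{Setting}\label{sec:setting}

The learner knows a set of alternatives $\Z$ and an evaluation function $\rho:\Z\times\Z\to[-1,1]$. An unknown target $z^*\in\Z$ determines the values $v(z)=\rho(z\mid z^*)$, and we assume that $v(z)\le\alpha^*:=v(z^*)$ for all $z$. In step $t$ the learner queries $z_t$ and sees $r_t=v(z_t)+\xi_t$, where
\[
\E\bigl[e^{s\xi_t}\bigm|\text{the past and }z_t\bigr]\le e^{s^2\sigma^2/2}\qquad\text{for all }s\in\mathbb{R}.
\]
The noise level $\sigma\in[0,1]$ is known. By Hoeffding's lemma, $\sigma=1$ covers the $[-1,1]$-valued rewards of~\cite{BDPS}. Their deterministic setting is $\sigma=0$.

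Fix an optimality level $\alpha\le\alpha^*$. The \emph{gap} of $z$ is $\Delta(z)=\alpha-v(z)\le2$, and $\regret(T,\alpha)=\sum_{t=1}^T\Delta(z_t)$. An \emph{$(\epsilon,\delta)$-PAC learner} with sample complexity $T$ makes at most $T$ queries and, for every target, outputs $\hat z$ with $\Delta(\hat z)\le\epsilon$ with probability at least $1-\delta$. We write $\Z_\alpha=\{z:\rho(z\mid z)\ge\alpha\}$ and $[k]=\{1,\dots,k\}$. All constants in asymptotic notation are universal.

\begin{example}[Structured bandits]
For a class $\F$ of mean reward functions on an action set $\A$, take $\Z=\F\times\A$ and $\rho((f,a)\mid(f',a'))=f'(a)$. The target pairs the true function with a maximizing action.
\end{example}

\begin{example}[SQ learning]\label{ex:sq}
For a class $\mathcal H$ of $\pm1$-valued functions of a random input $X$, take $\Z=\mathcal H$ and $\rho(h\mid h')=\E[h(X)h'(X)]$. A query $h\in\mathcal H$ returns $h(X)h^*(X)$ for a fresh input. Here $\alpha^*=1$.
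\end{example}

\begin{definition}[Dissimilarity dimension, \cite{BDPS}]
A sequence $z_1,\dots,z_D\in\Z_\alpha$ is an \emph{$\epsilon$-witness} if there is $c\le\alpha-\epsilon$ such that
\[
|\rho(z_i\mid z_j)-c|\le\epsilon/\sqrt D\qquad\text{for all }i<j.
\]
The (monotonic) \emph{dissimilarity dimension} $\dmon(\Z,\alpha,\epsilon)$ is the supremum of the lengths of $\epsilon'$-witnesses over all $\epsilon'\ge\epsilon$.
\end{definition}

The dimension is at least $1$, since $z^*\in\Z_\alpha$. We say that a problem \emph{has dimension at most $d$} if $\dmon(\Z,\alpha,\epsilon)\le d$ for every $\epsilon>0$. A subsequence of a witness is a witness, so this holds exactly when there is no witness of length $d+1$.

\section{Algorithms and upper bounds}\label{sec:upper}

Our algorithms keep a set $V$ of plausible targets. They select a \emph{candidate} $x\in V$ and query it in blocks of lengths $n=1,2,4,\dots$. For $n\le T$ let
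\[
w(n)=2\sigma\sqrt{\frac{\ln(2T/(n\delta))}{n}}.
\]
The procedure $\textsc{Block}(x,n)$ queries $x$ a further $n$ times and computes the average $\bar r$ of these $n$ rewards. It returns the lower confidence bound $u=\bar r-w(n)$ and updates
\[
V\leftarrow\{z\in V:\ u\le\rho(x\mid z)\le u+2w(n)\}.
\]
Execution halts after $T$ queries, so the last block may be incomplete. If $V$ is empty when a candidate is needed, the algorithm continues arbitrarily. Repeated selections of one alternative count as different candidates.

Algorithm~\ref{alg:main} specifies when to move to the next candidate. The dimension limits the number of candidates with gap about $\gamma$ to $O(d^{3/2})$, provided each is measured to accuracy about $\gamma/\sqrt d$. The algorithm does not know $d$, so it replaces $\sqrt d$ by the cube root of the number of such candidates seen so far.

\begin{algorithm}[ht]
\caption{Interactive Estimation via Repeated Queries}\label{alg:main}
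\begin{algorithmic}[1]
\STATE \textbf{Input:} $\Z,\rho,\alpha,T,\delta,\sigma$, and a base $\gamma_0>0$ (by default $1$).
\STATE Set $V\leftarrow\Z_\alpha$, and $M_\gamma\leftarrow0$ for all $\gamma$ in the grid $\{2^j\gamma_0:j\in\mathbb Z\}$.
\LOOP
\STATE Select any candidate $x\in V$.
\FOR{$n=1,2,4,\dots$}
\STATE $u\leftarrow\textsc{Block}(x,n)$.
\STATE If $u<\alpha$, let the \emph{scale} of the block be the grid point $\gamma$ with $\gamma<\alpha-u\le2\gamma$.
\IF{$u<\alpha$ and $w(n)\le\gamma/\bigl(6(M_\gamma+1)^{1/3}\bigr)$}
\STATE \emph{Retire $x$ at scale $\gamma$}: increase $M_\gamma$ by one and leave the for loop.
\ENDIF
\ENDFOR
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Both of our guarantees come from a bound on the number of queries with a given gap. Define
\begin{equation}\label{eq:B}
B(\gamma)=d^{3/2}+\frac{\sigma^2d^{5/2}}{\gamma^2}\ln\Bigl(1+\frac{T\gamma^2}{\sigma^2\delta}\Bigr).
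\end{equation}
Here and below, terms with a factor $\sigma^2$ are read as zero when $\sigma=0$.

\begin{lemma}[Few bad queries at each scale]\label{lem:few}
With probability at least $1-\delta$, the following holds for all grid points $\gamma$ and all integers $d\ge\dmon(\Z,\alpha,\gamma)$. Algorithm~\ref{alg:main} makes $O(B(\gamma))$ queries with gap in $(\gamma,2\gamma]$.
\end{lemma}

The proof is in Appendix~\ref{app:few}. Its only union bound is over the blocks actually played, which is why no covering number appears. Summing over scales gives the main results, proved in Appendix~\ref{app:main}.

\begin{theorem}[Regret]\label{thm:regret}
Let $T\ge1$, $\delta\in(0,1)$ and $\alpha\le\alpha^*$. With probability at least $1-\delta$, simultaneously for all $\epsilon>0$ with $d=\dmon(\Z,\alpha,\epsilon)<\infty$, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:regret}
\regret(T,\alpha)\le2\epsilon T+O\Bigl(d^{3/2}+\sigma d^{5/4}\sqrt{T\ln(ed/\delta)}\Bigr).
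\end{equation}
If the algorithm is run with $\delta=1/2$ and restarted whenever it needs a candidate and $V$ is empty, then its expected regret is at most $2\epsilon T+O\bigl(d^{3/2}+\sigma d^{5/4}\sqrt{T\ln(ed)}\bigr)$.
\end{theorem}

To compare with Eq.~\eqref{eq:old}, take $\epsilon=1/T$ as in~\cite{BDPS}, and $\sigma=1$. Both bounds are vacuous if $d>T$. Otherwise Eq.~\eqref{eq:regret} is $O(d^{5/4}\sqrt{T\ln(ed/\delta)})$, which is never worse up to a constant and involves neither $N$ nor $\ln T$.

\begin{theorem}[PAC generalization]\label{thm:pac}
There is a universal constant $K$ with the following property. Let $\epsilon\in(0,1]$, $\delta\in(0,1)$, let $d\ge\dmon(\Z,\alpha,\epsilon)$ be an integer, and let
\begin{equation}\label{eq:T}
T\ge K\biggl(d^{3/2}\ln\frac4\epsilon+\frac{\sigma^2d^{5/2}\ln(ed/\delta)}{\epsilon^2}\biggr).
\end{equation}
Run Algorithm~\ref{alg:main} with $\gamma_0=\epsilon$, and output the current candidate as soon as a block returns $u\ge\alpha-\epsilon$. This is an $(\epsilon,\delta)$-PAC learner with sample complexity $T$.
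\end{theorem}

These guarantees cannot be obtained from a better analysis of least squares \cite[Algorithm 1]{BDPS}, which queries a minimizer of $\sum_{i<t}(\rho(z_i\mid z)-r_i)^2$ over $z\in\Z_\alpha$. The next result is proved in Appendix~\ref{app:ls}.

\begin{proposition}\label{prop:ls}
There are a constant $p>0$ and a problem of dimension at most $2$, with bounded rewards and $\alpha=\alpha^*$, such that the following holds. If the arbitrary first query of least squares is not the target, then with probability at least $p$ its regret equals $T/8$ for all $T$.
\end{proposition}

\noindent\textbf{Unknown $\alpha^*$ and optimism.\;\;}
The same rates hold without a given optimality level if an upper bound on the dimension is available. Algorithm~\ref{alg:opt} maintains an interval $[\beta,\beta+\lambda]$ containing $\alpha^*$ and halves its length in each phase. As in~\cite{BDPS}, we assume that the optimistic maximum is attained. The analysis is in Appendix~\ref{app:opt}.

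\begin{algorithm}[ht]
\caption{Optimistic Interactive Estimation via Repeated Queries}\label{alg:opt}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\Z,\rho,T,\delta,\sigma$, an integer $d$, and an accuracy $\tau\in(0,1]$.
\STATE Set $V\leftarrow\Z$ and $\beta\leftarrow-1$. Let $\lambda$ be the number in $[2,4)$ of the form $2^j\tau$, $j\in\mathbb Z$.
\WHILE{$\lambda>\tau$}
\REPEAT
\STATE Select a candidate $x\in\arg\max_{z\in V}\rho(z\mid z)$.
\STATE Run $u\leftarrow\textsc{Block}(x,n)$ for $n=1,2,4,\dots$ until $w(n)\le\max\{\lambda,\beta-u\}/(12\sqrt d)$.
\STATE Call $x$ \emph{close} if its final $u$ is at least $\beta-\lambda$, and \emph{far} otherwise.
\UNTIL{this phase has more than $4d^{3/2}$ close candidates}
\STATE Let $\hat z$ be the one with the largest final $u$. Set $\beta$ to that value, and $\lambda\leftarrow\lambda/2$.
\ENDWHILE
\STATE \textbf{Output} $\hat z$, and query it in all remaining steps.
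\end{algorithmic}
\end{algorithm}

\begin{theorem}[Unknown optimal value]\label{thm:opt}
Let $\alpha=\alpha^*$, $\epsilon\in(0,1]$, $\delta\in(0,1)$, and let $d\ge\dmon(\Z,\alpha^*,\epsilon)$ be an integer. With
\[
\tau=\min\Bigl\{1,\ \max\bigl\{\epsilon,\ \sigma d^{5/4}\sqrt{\ln(ed/\delta)/T}\bigr\}\Bigr\},
\]
Algorithm~\ref{alg:opt} satisfies Eq.~\eqref{eq:regret} with probability at least $1-\delta$. With $\tau=\epsilon$ and $T$ as in Eq.~\eqref{eq:T}, for a suitable universal $K$, it is an $(\epsilon,\delta)$-PAC learner.
\end{theorem}

\section{Statistical queries}\label{sec:sq}

In SQ learning the evaluation function is an inner product, so one might hope for a smaller exponent. The next theorem rules this out. Its proof is in Appendix~\ref{app:sq}.

\begin{theorem}[SQ lower bound]\label{thm:sq}
For every integer $d\ge144$ there is a finite instance of Example~\ref{ex:sq}, of dimension at most $d$ at level $\alpha=1$, with the following properties. Every hypothesis other than the target has gap greater than $1/2$. Any learner that, for every target, queries it within $T$ steps with probability at least $2/3$ has $T=\Omega(d^{5/2})$.
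\end{theorem}

Treating the output as one more query, we see that $(1/2,1/3)$-PAC learning needs $\Omega(d^{5/2})$ queries. Also, at a horizon $T=\Theta(d^{5/2})$, every learner has regret $\Omega(T)=\Omega(d^{5/4}\sqrt T)$ with probability at least $1/3$ for some target. The theorem complements \cite[Corollary 10]{BDPS}, which gives a bound of order $d^{1/3}$ for a broad family of classes.

\section{Bandits}\label{sec:bandits}

For bandits we match every term of the upper bounds. The proof is in Appendix~\ref{app:bandits}.

\begin{theorem}[Bandit lower bounds]\label{thm:lower}
Let $d\ge144$ be an integer, $\delta\in(0,1/16)$ and $\sigma\in[0,1]$. Each of the following holds for some finite structured bandit problem with noise level $\sigma$, with $\alpha=\alpha^*=0$ for every target, and of dimension at most $d$.
\begin{enumerate}
\item[(a)] Given $T\ge1$: for every learner there is a target such that, with probability greater than $\delta$,
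\[
\regret(T,\alpha)=\Omega\Bigl(\min\bigl\{T,\ d^{3/2}+\sigma d^{5/4}\sqrt{T\ln(1/\delta)}\bigr\}\Bigr).
\]
\item[(b)] Given $\epsilon\in(0,1/4]$: every $(\epsilon,\delta)$-PAC learner has sample complexity
\[
\Omega\biggl(d^{3/2}\ln\frac1\epsilon+\frac{\sigma^2d^{5/2}\ln(1/\delta)}{\epsilon^2}\biggr).
\]
\end{enumerate}
The rewards are deterministic or Gaussian. For $\sigma=1$ they can instead be taken in $[-1,1]$.
\end{theorem}

The main construction has about $\sqrt d$ reward levels, about $d$ groups of actions at each level, and about $d$ actions in each group. Actions in the group of the optimal action receive a small bonus. The bonus is large enough to keep the dimension at most $d$. It is also small enough that the problem is as hard as an unstructured bandit with $\Theta(d^{5/2})$ actions.

The class has only $\Theta(d^{5/2})$ functions. Hence the exponent $5/4$ cannot be lowered even if factors polylogarithmic in $T$ and $|\Z|$ are allowed, which answers the question of~\cite{BDPS}.

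When $\delta\le1/d$ and $d\ge144$ we have $\ln(ed/\delta)\le3\ln(1/\delta)$. Since the regret never exceeds $2T$, Theorems~\ref{thm:regret}, \ref{thm:pac}, \ref{thm:opt} and~\ref{thm:lower} give the following.

\begin{corollary}[Minimax rates]
Let $d\ge144$, $\delta\le1/d$, $\epsilon\le1/4$ and $\sigma\in[0,1]$. Over problems of dimension at most $d$ at level $\alpha^*$ and noise level $\sigma$, the optimal regret at confidence $1-\delta$ and the optimal PAC sample complexity are
\[
\Theta\Bigl(\min\bigl\{T,\ d^{3/2}+\sigma d^{5/4}\sqrt{T\ln(1/\delta)}\bigr\}\Bigr)
\quad\text{and}\quad
\Theta\biggl(d^{3/2}\ln\frac1\epsilon+\frac{\sigma^2d^{5/2}\ln(1/\delta)}{\epsilon^2}\biggr),
\]
whether or not $\alpha^*$ is known.
\end{corollary}

\section{Conclusion}

The dissimilarity dimension controls interactive estimation without any covering assumption, and the exponents $5/4$ for regret and $5/2$ for sample complexity are optimal. We have determined the rates up to constants for $\delta\le1/d$. For constant $\delta$, and for expected regret, we have not: the regret bounds differ by $\sqrt{\ln d}$, and we do not know which is tight. It also remains open whether the same rates are attainable when the learner is given neither $\alpha^*$ nor a bound on the dimension.

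\appendix

\section{Missing proofs of Section~\ref{sec:upper}}

\subsection{Useful lemmas}

Call a complete block \emph{valid} if $u\le v(x)\le u+2w(n)$. Let $\mathcal G$ be the event that all complete blocks are valid. On $\mathcal G$, the target never leaves $V$.

\begin{lemma}\label{lem:good}
For both algorithms, $\Pr(\mathcal G)\ge1-\delta^2$.
\end{lemma}
\begin{proof}
Given the history at its start, a complete block of length $n$ is invalid with probability at most
\begin{equation}\label{eq:invalid}
2\exp\Bigl(-\frac{n\,w(n)^2}{2\sigma^2}\Bigr)=\frac{\delta^2n^2}{2T^2},
\end{equation}
by the Chernoff bound. (If $\sigma=0$, the probability is zero.) There are at most $T/n$ complete blocks of length $n$. The powers of two up to $T$ sum to less than $2T$, so the expected number of invalid blocks is at most $\sum_n\delta^2n/(2T)\le\delta^2$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $\gamma>0$ and let $d\ge\dmon(\Z,\alpha,\gamma)$ be an integer. Suppose that $x_1,\dots,x_m\in\Z_\alpha$ and $u_1,\dots,u_m\in[\alpha-2\gamma,\alpha-\gamma]$ satisfy $|\rho(x_i\mid x_j)-u_i|\le\gamma/(3\sqrt d)$ for all $i<j$. Then $m\le2d^{3/2}$.
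\end{lemma}
\begin{proof}
Split $[\alpha-2\gamma,\alpha-\gamma]$ into $\lceil\sqrt{d+1}\rceil\le2\sqrt d$ intervals of length at most $\gamma/\sqrt{d+1}$. Suppose that one of them, with midpoint $c$, contains $u_i$ for $d+1$ indices. For any two such indices $i<j$,
\[
|\rho(x_i\mid x_j)-c|\le\frac{\gamma}{3\sqrt d}+\frac{\gamma}{2\sqrt{d+1}}\le\frac{\gamma}{\sqrt{d+1}}.
\]
This is a $\gamma$-witness of length $d+1$, a contradiction. So each interval accounts for at most $d$ indices.
\end{proof}

\begin{lemma}\label{lem:cost}
Let $s>0$. If a candidate receives no further block after its first complete block with $w(n)\le s$, then it is queried at most
\[
Q(s):=1+\frac{16\sigma^2}{s^2}\ln\Bigl(1+\frac{Ts^2}{\sigma^2\delta}\Bigr)
\]
times. Moreover, $d^{3/2}\,Q\bigl(\gamma/(c\sqrt d)\bigr)\le16c^2B(\gamma)$ for all $c\ge1$.
\end{lemma}
\begin{proof}
If the candidate receives more than one block, let $n$ be the length of the next-to-last one. The candidate is queried fewer than $4n$ times, and $w(n)>s$. Put $y=ns^2/(4\sigma^2)$ and $A=Ts^2/(2\sigma^2\delta)$. The inequality $w(n)>s$ says that $y<\ln(A/y)$. Hence $e^y-1\le ye^y<A$, so $y<\ln(1+A)$ and $4n\le Q(s)$. The last claim follows by substitution in Eq.~\eqref{eq:B}.
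\end{proof}

From now on let $L=\ln(ed/\delta)\ge1$ and $\theta=\sigma d^{5/4}\sqrt{L/T}$. For $\tau>0$ let $\Gamma(\tau)=\{\tau,2\tau,4\tau,\dots\}\cap(0,4)$.

\begin{lemma}\label{lem:sum}
(a) If $\tau\ge\theta$, then $\sum_{\gamma\in\Gamma(\tau)}\gamma B(\gamma)=O(d^{3/2}+\theta T)$.

(b) If $\epsilon\le1$ and Eq.~\eqref{eq:T} holds with $K\ge3$, then $\sum_{\gamma\in\Gamma(\epsilon)}B(\gamma)=O(T\ln K/K)$.
\end{lemma}
\begin{proof}
(a) The first term of $B$ contributes at most $8d^{3/2}$. For the second, assume $\sigma>0$ and put $x=\gamma/\theta\ge1$. Then
\[
\ln\Bigl(1+\frac{T\gamma^2}{\sigma^2\delta}\Bigr)=\ln\Bigl(1+\frac{d^{5/2}Lx^2}{\delta}\Bigr)\le4L+2\ln x\le4L\sqrt x.
\]
So the second term contributes at most $4\theta T/\sqrt x$ to $\gamma B(\gamma)$. These bounds form a geometric series with sum $O(\theta T)$.

(b) There are $O(\ln(4/\epsilon))$ scales, so the first term contributes $O(T/K)$. For the second, assume $\sigma>0$ and put $y=T\epsilon^2/(\sigma^2d^{5/2})\ge KL$. At $\gamma=2^j\epsilon$ this term equals
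\[
\frac{T}{4^jy}\ln\Bigl(1+\frac{4^jy\,d^{5/2}}{\delta}\Bigr)\le\frac{T}{4^jy}\,(3L+\ln y+j\ln4).
\]
The sum over $j\ge0$ is $O(T(L+\ln y)/y)=O(T\ln K/K)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:few}}\label{app:few}

Fix a grid point $\gamma$ and an integer $d\ge\dmon(\Z,\alpha,\gamma)$.

\smallskip\noindent\textbf{The counters stay small.}
Let $\gamma'\ge\gamma$ be a grid point. List the candidates retired at scale $\gamma'$ in order as $x_1,x_2,\dots$, and let $u_i\in[\alpha-2\gamma',\alpha-\gamma')$ be the value returned by the last block of $x_i$. For $i<j$, the candidate $x_j$ was selected from $V$ after that block. The retirement rule therefore gives
\[
|\rho(x_i\mid x_j)-u_i|\le\frac{\gamma'}{3\,i^{1/3}}.
\]
By Lemma~\ref{lem:count}, at most $2d^{3/2}$ of the candidates have index $i\ge d^{3/2}$. Thus, in every execution and at all times,
\begin{equation}\label{eq:M}
M_{\gamma'}\le3d^{3/2}.
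\end{equation}
It follows that $6(M_{\gamma'}+1)^{1/3}\le6\cdot4^{1/3}\sqrt d\le10\sqrt d$. Consequently,
\begin{equation}\label{eq:retire}
\text{a block of scale at least $\gamma$ with $w(n)\le\gamma/(10\sqrt d)$ retires its candidate.}
\end{equation}

\smallskip\noindent\textbf{The retirement scale reflects the gap.}
If a valid block retires $x$ at scale $\gamma'$, then $2w(n)\le\gamma'/3$ and $\alpha-u-2w(n)\le\Delta(x)\le\alpha-u$. Hence
\begin{equation}\label{eq:scale}
2\gamma'/3<\Delta(x)\le2\gamma'.
\end{equation}

\smallskip\noindent\textbf{Counting queries.}
Consider the candidates with gap in $(\gamma,2\gamma]$ whose complete blocks are all valid. By Eq.~\eqref{eq:scale}, they can be retired only at scale $\gamma$ or $2\gamma$. At most one candidate is never retired. So by Eq.~\eqref{eq:M} there are at most $6d^{3/2}+1\le7d^{3/2}$ of them.

A valid block of a candidate with gap above $\gamma$ has $\alpha-u>\gamma$, so its scale is at least $\gamma$. By \eqref{eq:retire} and Lemma~\ref{lem:cost}, the candidates considered use at most $7d^{3/2}Q(\gamma/(10\sqrt d))=O(B(\gamma))$ queries in total. On $\mathcal G$ they include all candidates with gap in $(\gamma,2\gamma]$. Lemma~\ref{lem:good} completes the proof.\qed

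\subsection{Proofs of Theorems~\ref{thm:regret} and~\ref{thm:pac}}\label{app:main}

\noindent\textbf{Regret with high probability.}
Let $\tau$ be the smallest grid point that is at least $\max\{\epsilon,\theta\}$, so $\tau\le2\epsilon+2\theta$. Any gap above $\tau$ lies in $(\gamma,2\gamma]$ for some $\gamma\in\Gamma(\tau)$. On $\mathcal G$, Lemmas~\ref{lem:few} and~\ref{lem:sum}(a) give
\begin{equation}\label{eq:final}
\regret(T,\alpha)\le\tau T+O\Bigl(\sum_{\gamma\in\Gamma(\tau)}\gamma B(\gamma)\Bigr)\le2\epsilon T+O(d^{3/2}+\theta T).
\end{equation}

\smallskip\noindent\textbf{Expected regret.}
Now $\delta=1/2$. A restart resets $V$ and the counters, and leaves $w$ unchanged. By the proof of Lemma~\ref{lem:good}, given the history at the start of any block, all complete blocks from then on are valid with probability at least $3/4$. In particular, the expected number of runs is at most $4/3$.

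Fix a run and a grid point $\gamma\ge\epsilon$. Appendix~\ref{app:few} shows that at most $7d^{3/2}$ candidates with gap in $(\gamma,2\gamma]$ have only valid complete blocks. Each candidate has this property with conditional probability at least $3/4$. So the expected number of candidates with gap in $(\gamma,2\gamma]$ is $O(d^{3/2})$.

Let $s=\gamma/(10\sqrt d)$, and note that $w$ is non-increasing. By Eqs.~\eqref{eq:invalid} and~\eqref{eq:retire}, such a candidate survives each complete block with $w(n)\le s$ with conditional probability at most $1/8$. If it survives $i$ such blocks, it is queried at most $2^{i+1}Q(s)$ times. Given its selection, its expected number of queries is thus at most $\sum_{i\ge0}8^{-i}2^{i+1}Q(s)\le3Q(s)$. Hence the expected number of queries with gap in $(\gamma,2\gamma]$, over all runs, is $O(B(\gamma))$. So Eq.~\eqref{eq:final} holds in expectation. This proves Theorem~\ref{thm:regret}.

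\smallskip\noindent\textbf{PAC generalization.}
Work on $\mathcal G$. Any output has $v(\hat z)\ge u\ge\alpha-\epsilon$. Suppose that all $T$ queries are spent without an output. Then every complete block has $\alpha-u>\epsilon$, and so has scale at least $\epsilon$, because $\epsilon$ is a grid point.

By Eq.~\eqref{eq:scale}, a candidate with gap at most $\epsilon$ can then be retired only at scale $\epsilon$. By Eq.~\eqref{eq:M} there are at most $3d^{3/2}+1$ such candidates. By \eqref{eq:retire} each uses at most $Q(\epsilon/(10\sqrt d))$ queries, for a total of $O(B(\epsilon))$. Lemma~\ref{lem:few} covers all other queries. Therefore, by Lemma~\ref{lem:sum}(b),
\[
T=O\Bigl(\sum_{\gamma\in\Gamma(\epsilon)}B(\gamma)\Bigr)=O(T\ln K/K).
\]
This is impossible for a large enough universal $K$, which proves Theorem~\ref{thm:pac}.\qed

\subsection{Proof of Proposition~\ref{prop:ls}}\label{app:ls}

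Let $\Z=\mathbb N\cup\{z^*\}$ and $\alpha=1/8$. Set $\rho(z^*\mid z)=1/8$ for all $z\in\Z$. For $x\in\mathbb N$, set $\rho(x\mid z^*)=0$ and $\rho(x\mid x)=1$. For distinct $x,z\in\mathbb N$, set $\rho(x\mid z)=1/2$ if the $x$th binary digit of $z$ is $1$, and $\rho(x\mid z)=1/8$ otherwise. Queries in $\mathbb N$ return $\pm1/2$ with equal probability, and the target returns $1/8$.

In a witness of length $3$, every pair $i<j$ has $\rho(z_i\mid z_j)<\alpha$. This forces $z_i\in\mathbb N$ and $z_j=z^*$, and $z_2$ cannot satisfy both. So the dimension is at most $2$.

Suppose that the queries so far are distinct integers. Over $z\in\mathbb N$, the smallest possible loss on a past reward $1/2$ is $0$, and on a past reward $-1/2$ it is $25/64$. These minima are attained simultaneously by any new integer with suitable binary digits. No previously queried integer attains them, because it predicts $1$ on itself. The target has loss $16/64$ on each reward.

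The loss of the target minus the loss of the best integer therefore evolves as a random walk with equally likely steps $16/64$ and $-9/64$. While the walk is positive, least squares queries a new integer, which has gap $1/8$. The walk has positive drift, so with some probability $p>0$ it is positive at all positive times.\qed

\subsection{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

We analyze the algorithm on $\mathcal G$ for any $\tau\in[\epsilon,1]$. Since $z^*\in V$, every candidate belongs to $\Z_{\alpha^*}$. During each phase, $\lambda\in\Gamma(\tau)$ and $\lambda\ge2\tau$.

\smallskip\noindent\textbf{The invariant $\beta\le\alpha^*\le\beta+\lambda$.}
This holds initially. Suppose it holds during a phase that is completed. The final block of each close candidate satisfies
\[
u\ge\beta-\lambda\ge\alpha^*-2\lambda
\qquad\text{and}\qquad
2w(n)\le\frac{\lambda/2}{3\sqrt d}.
\]
Apply Lemma~\ref{lem:count} with $\gamma=\lambda/2$ and with $\gamma=\lambda$. It shows that at most $4d^{3/2}$ close candidates of the phase have $u\le\alpha^*-\lambda/2$. So the new value of $\beta$ satisfies $\alpha^*-\lambda/2<\beta\le v(\hat z)\le\alpha^*$, and the invariant is preserved. In particular, if all phases are completed, then $\Delta(\hat z)\le\tau$.

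\smallskip\noindent\textbf{The cost of a candidate.}
Charge a candidate $x$ of the phase with parameter $\lambda$ to the smallest $\gamma\in\Gamma(\lambda)$ with $\Delta(x)\le2\gamma$. Then $\gamma=\lambda$ or $\Delta(x)>\gamma$. Every complete block of $x$ has $\beta-u\ge\beta-v(x)\ge\Delta(x)-\lambda$, so
\[
\max\{\lambda,\beta-u\}\ge\max\{\lambda,\Delta(x)/2\}\ge\gamma/2.
\]
By Lemma~\ref{lem:cost}, $x$ is queried at most $Q(\gamma/(24\sqrt d))$ times.

\smallskip\noindent\textbf{The number of candidates.}
A close candidate has gap at most $2\lambda$ and is charged to $\lambda$. So at most $4d^{3/2}+1$ close candidates are charged to any scale.

The final block of a far candidate has $\alpha^*-u\ge\beta-u>\lambda$. Assign to it the number $\gamma'\in\{\lambda,2\lambda,4\lambda,\dots\}$ with $\gamma'<\alpha^*-u\le2\gamma'$. The stopping rule gives $2w(n)\le\gamma'/(3\sqrt d)$. Since $V$ is never reset, Lemma~\ref{lem:count} shows that at most $2d^{3/2}$ far candidates, over all phases, are assigned the same $\gamma'$. As in Eq.~\eqref{eq:scale}, their gaps lie in $(2\gamma'/3,2\gamma']$, so each is charged to $\gamma'$ or $\gamma'/2$.

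At most one further candidate is interrupted by the horizon. Thus $O(d^{3/2})$ candidates are charged to each $\gamma\in\Gamma(\tau)$. Together they use $O(B(\gamma))$ queries, each with gap at most $2\gamma$.

\smallskip\noindent\textbf{The two guarantees.}
The regret bound is trivial if $\theta>1$. Otherwise $\tau=\max\{\epsilon,\theta\}$, and Eq.~\eqref{eq:final} follows from Lemma~\ref{lem:sum}(a). For $\tau=\epsilon$, Lemma~\ref{lem:sum}(b) shows that the phases use fewer than $T$ queries when $K$ is large enough. They are therefore all completed, and $\Delta(\hat z)\le\epsilon$.\qed

\section{Missing proofs of Section~\ref{sec:sq}}\label{app:sq}

\subsection{Tools for the lower bounds}

The next lemma bounds the dimension in all of our constructions.

\begin{lemma}\label{lem:sep}
Let $d\ge9$ and $q=1+3/\sqrt d$. Suppose that the numbers $\alpha-\rho(x\mid z)$, for distinct $x,z\in\Z_\alpha$, are positive, and that any two of them are equal or differ by a factor of at least $q$. Then every witness $z_1,\dots,z_{d+1}$ consists of distinct elements, and $\rho(z_i\mid z_j)$ is the same for all $i<j$.
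\end{lemma}
\begin{proof}
Let the witness have parameters $\epsilon$ and $c$, and put $t=1/\sqrt{d+1}$. Since $\alpha-c\ge\epsilon$, the numbers $\alpha-\rho(z_i\mid z_j)$ with $i<j$ lie between $(1-t)(\alpha-c)$ and $(1+t)(\alpha-c)$. They are positive, so $z_i\ne z_j$. Their ratios are at most $(1+t)/(1-t)=1+2/(\sqrt{d+1}-1)<q$, so they are equal.
\end{proof}

We also use two standard facts about relative entropy. First, for a fixed learner, the divergence $\KL(P\|P')$ between the laws of its transcripts in two environments equals the $P$-expectation of the sum, over its queries, of the divergences between the two reward distributions. Second, reward distributions with means $a$ and $b$ have divergence at most
\begin{equation}\label{eq:kl}
(a-b)^2/\sigma^2
\end{equation}
if they are Gaussian with variance $\sigma^2$, or if they are $\pm1$-valued, $a,b\in[-1/2,1/2]$ and $\sigma=1$. In the latter case this follows from Taylor's theorem, as the second derivative of the divergence in $a$ is $1/(1-a^2)\le4/3$.

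\subsection{Proof of Theorem~\ref{thm:sq}}

\noindent\textbf{Construction.}
Let $k=\lfloor\sqrt d/6\rfloor\ge2$ and $\eta=1/(2k)$. The hypotheses are indexed by words $z\in[d]^k$. An input consists of an independent uniform sign for every nonempty word of length at most $k$, and an independent index $J\in[k]$ with $\Pr(J=j)=\eta$ for $j<k$. The hypothesis $z$ outputs the sign of its prefix of length $J$.

Let $\ell(x,z)$ be the length of the longest common prefix of $x$ and $z$. For $x\ne z$,
\[
\rho(x\mid z)=\Pr\bigl(J\le\ell(x,z)\bigr)=\eta\,\ell(x,z)<1/2.
\]
Distinct values of $1-\rho(x\mid z)$ differ by a factor of at least $1+\eta\ge1+3/\sqrt d$. By Lemma~\ref{lem:sep}, a witness of length $d+1$ would consist of distinct words with all pairwise values of $\ell$ equal to some $j$. These words would have $d+1$ different letters in position $j+1$. So the dimension is at most $d$.

\smallskip\noindent\textbf{Each letter is costly.}
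Draw the target $z$ uniformly. Change the reward of the query $z$ itself to a $\pm1$ variable with mean $\eta k=1/2$. This has no effect until $z$ is first queried, so $z$ is still queried within $T$ steps with probability at least $2/3$. Now every query $x$ has mean $\eta\,\ell(x,z)$.

Let $N_j$ be the number of the $T$ queries with $\ell(x,z)=j$, and let
\[
n=\lfloor d/(100\eta^2)\rfloor\le d^2/900.
\]
We claim that $\E N_j\ge n/4$ for $0\le j\le k-2$.

Condition on the first $j$ letters of $z$, and call a query \emph{inside} if it begins with these letters. Stop the transcript after the $n$th inside query, or at time $T$ if that comes first. Let $P$ be the joint law of $z$ and the stopped transcript. Let $P_0$ be the same law when every inside query has mean $\eta j$ and the other queries are unchanged. Under $P_0$, the transcript is independent of the remaining letters of $z$.

For a fixed inside query $x$ we have $\Pr(\ell(x,z)\ge j+i)\le d^{-i}$, so
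\[
\E(\ell(x,z)-j)^2\le\sum_{i\ge1}(2i-1)d^{-i}\le2/d.
\]
By Eq.~\eqref{eq:kl}, $\KL(P_0\|P)\le2n\eta^2/d\le1/50$. By Pinsker's inequality, $P_0$ and $P$ are within total variation distance $1/10$.

Let $F$ be the event that the stopped transcript contains the query $z$, or contains more than $n/2$ queries with $\ell(x,z)>j$. At least two letters of $z$ remain random, so a union bound and Markov's inequality give $P_0(F)\le n/d^2+2/d$. Hence
\[
P(F)\le\frac1{10}+\frac1{900}+\frac2{144}<\frac16.
\]
Now remove the conditioning. With probability at least $1/2$, the learner queries $z$ within $T$ steps and $F$ does not occur. In that case the transcript was stopped at its $n$th inside query, and at least $n/2$ of the inside queries have $\ell(x,z)=j$. This proves the claim.

The numbers $N_j$ count disjoint sets of queries. Since $k=\Theta(\sqrt d)$ and $n=\Theta(d^2)$, we conclude that $T\ge(k-1)n/4=\Omega(d^{5/2})$.\qed

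\section{Missing proofs of Section~\ref{sec:bandits}}\label{app:bandits}

We prove Theorem~\ref{thm:lower} with one construction for the terms involving $\sigma$ and another for the remaining terms. Deterministic rewards are allowed at every noise level. Choosing the harder construction therefore gives the sum of the two bounds, up to a factor of $2$.

In both constructions $\F=\{f_b:b\in\A\}$, where $f_b(b)=0$ and $f_b(a)<0$ for $a\ne b$. Thus $\Z_0=\{(f_b,b):b\in\A\}$. We identify this set with $\A$, so that $\rho(a\mid b)=f_b(a)$. The reward and the gap of any alternative depend only on its action.

\subsection{The terms involving noise}

\noindent\textbf{Construction.}
Assume $\sigma>0$ and fix $g\in(0,1/4]$. Let $k=\lfloor\sqrt d/12\rfloor\ge\sqrt d/24$ and $\eta=g/(2k)$. Take
\[
\A=[k]\times[d-1]\times[d-1],\qquad\text{so that}\quad|\A|\ge d^{5/2}/25.
\]
The action $a=(i,j,l)$ has \emph{level} $i$ and \emph{group} $(i,j)$. Define $f_0(a)=-g-2i\eta$, and for $b\in\A$,
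\[
f_b(a)=\begin{cases}
0&\text{if }a=b,\\
f_0(a)+\eta&\text{if $a\ne b$ is in the group of $b$},\\
f_0(a)&\text{otherwise.}
\end{cases}
\]
The function $f_0$ is used only for comparison and is not in $\F$. All values lie in $[-1/2,0]$, and every suboptimal action has gap greater than $g$. Rewards are Gaussian with variance $\sigma^2$, or $\pm1$-valued if $\sigma=1$, so Eq.~\eqref{eq:kl} applies.

\smallskip\noindent\textbf{Dimension.}
For $a\ne b$ we have $-f_b(a)=g+p\eta\le2g$ for some $p\in[2k]$. Distinct such numbers differ by a factor of at least $1+\eta/(2g)=1+1/(4k)\ge1+3/\sqrt d$. By Lemma~\ref{lem:sep}, a witness $a_1,\dots,a_{d+1}$ would consist of distinct actions, with $-f_{a_t}(a_s)=g+p\eta$ for one $p$ and all $s<t$.

If $p$ is odd, all $d+1$ actions lie in one group, but a group has only $d-1$ elements. If $p=2i$, then $a_1,\dots,a_d$ all have level $i$ and lie in different groups, but a level has only $d-1$ groups. So the dimension is at most $d$.

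\smallskip\noindent\textbf{Information.}
For every action $a$,
\[
\sum_{b\in\A}\bigl(f_b(a)-f_0(a)\bigr)^2\le d\eta^2+4g^2\le148g^2.
\]
Fix a learner that makes at most $T$ queries. Let $P_b$ and $P_0$ be the laws of its transcript and output under $f_b$ and $f_0$. Then $\sum_b\KL(P_0\|P_b)\le148Tg^2/\sigma^2$. Suppose that
\begin{equation}\label{eq:budget}
Tg^2\le\sigma^2|\A|\ln(1/\delta)/1200.
\end{equation}
By Markov's inequality, $\KL(P_0\|P_b)\le\frac14\ln(1/\delta)$ for at least half of the actions $b$.

Let $(E_b)_{b\in\A}$ be pairwise disjoint events. At most one has $P_0(E_b)>1/2$. So some $b$ satisfies both the divergence bound and $P_0(E_b^c)\ge1/2$. For this $b$, the data-processing inequality gives
\[
\frac14\ln\frac1\delta\ge\KL(P_0\|P_b)\ge\frac12\ln\frac1{P_b(E_b^c)}-\ln2.
\]
Since $\delta<1/16$, we obtain
\begin{equation}\label{eq:fail}
P_b(E_b^c)\ge\sqrt\delta/4>\delta.
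\end{equation}

\smallskip\noindent\textbf{Regret.}
Take the largest $g\le1/4$ satisfying Eq.~\eqref{eq:budget}, and let $E_b$ be the event that $b$ is played more than $T/2$ times. By Eq.~\eqref{eq:fail}, for some target, with probability greater than $\delta$ the regret is at least
\[
gT/2=\Omega\Bigl(\min\bigl\{T,\ \sigma d^{5/4}\sqrt{T\ln(1/\delta)}\bigr\}\Bigr).
\]

\smallskip\noindent\textbf{Sample complexity.}
Take $g=\epsilon$, and let $E_b$ be the event that the output has action $b$. Then Eq.~\eqref{eq:fail} contradicts the PAC guarantee. So Eq.~\eqref{eq:budget} must fail, and $T=\Omega(\sigma^2d^{5/2}\ln(1/\delta)/\epsilon^2)$.

\subsection{The noise-free terms}

Let $\epsilon\in(0,1/2]$, $q=1+3/\sqrt d$ and $k=\lceil\ln(1/\epsilon)/\ln q\rceil\ge\frac13\sqrt d\ln(1/\epsilon)$. Take $\A=[k]\times[d-1]$, and set $f_b(i,j)=-q^{1-i}$ for $(i,j)\ne b$. Rewards are deterministic. Every suboptimal action has gap at least $q^{1-k}>\epsilon$.

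By Lemma~\ref{lem:sep}, the first $d$ elements of a witness of length $d+1$ would be distinct actions with the same first coordinate. There are only $d-1$ such actions, so the dimension is at most $d$.

Draw $b$ uniformly. Until $b$ is played, the rewards do not depend on $b$. So the first $m$ actions include $b$ with probability at most $m/|\A|$. Counting the output as one more action, a PAC learner with $\delta<1/2$ needs at least $|\A|/2-1=\Omega(d^{3/2}\ln(1/\epsilon))$ queries.

For regret, take $\epsilon=1/2$ and $m=\min\{T,\lfloor|\A|/2\rfloor\}$. For some target, with probability at least $1/2$, each of the first $m$ actions has gap greater than $1/2$. All gaps are nonnegative, so the regret is then $\Omega(\min\{T,d^{3/2}\})$. This completes the proof of Theorem~\ref{thm:lower}.\qed

\end{document}
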